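# Convex Coupling Is Sequential: Exact Recovery Bounds for Coupled Norms

Claude

*Autonomous unpublished manuscript*

**Coupled norms recover several tensors with one convex program, so that each tensor can draw on the observations of the others. It has been open when such a program achieves exact recovery and whether the help can be mutual. In this letter, we show that convex coupling is sequential. For $L$ tensors under gaussian measurements, joint recovery over any convex class is matched, with $O(L^2)$ times as many measurements, by a scheme in which each tensor uses only its own data and passes on only an estimate and an error bar. For completion from entries, we determine the exact recovery region of the whole family of coupled trace norms, for any pattern of shared modes, and give an explicit norm that attains it. The region is tight up to logarithms when the ranks, coherence, orders, and number of tensors are fixed. Finally, we give a coupled matrix and tensor that a spectral method recovers but that, under the tensor PCA conjecture, no efficiently computable orthogonally invariant norm recovers, even from polynomially more measurements.**

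## 1 Introduction

Data from related sources often form tensors with common modes. Coupled completion tries to recover all of them from fewer observations than they would need separately (Acar, Kolda, & Dunlavy, 2011). Wimalawarne, Yamada, and Mamitsuka (2018) made this a convex problem by penalizing the trace norm of concatenated unfoldings. They later added a scaling parameter and norms for higher-order tensors (Wimalawarne, Yamada, & Mamitsuka, 2020). That work proves excess risk bounds and leaves two problems open: exact recovery bounds and the choice of the scaling.

Behind both is a more basic question. A joint program is attractive because the tensors might inform each other, so that together they are recovered although none could be recovered first. Can a convex regularizer achieve this?

In this letter, we show that it cannot, beyond a factor that depends only on the number of tensors, and we determine what it can do.

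- Under gaussian measurements, we bound the error of every convex class from both sides and match it by a scheme that treats one tensor at a time (theorem 1). A regularizer orders the tensors, and help passes only from earlier to later ones (theorem 2).
- Under entry sampling, we prove a lower bound for all coupled trace norms at once (theorem 3) and attain it by adding a second scale inside the concatenation (theorem 4).
- We show that efficient nonconvex methods are not limited in this way (theorem 5).

We use the following notation. The Euclidean or Frobenius norm is $\|\cdot\|$. The trace norm, operator norm, and largest absolute entry are $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_\infty$. For a set $R$ of modes, $y_{(R)}$ is the unfolding of a tensor $y$ with rows indexed by the modes in $R$, and $[M;N]$ places two matrices side by side. The gaussian width of a set is $w(D)=\mathbb E\sup_{z\in D}\langle g,z\rangle$, where $g$ is standard gaussian. The map $\pi_i$ extracts component $i$ of a tuple.

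## 2 A Short Review on Recovery with Coupled Norms

Let $x=(x_1,\dots,x_L)$ be nonzero tensors, where $x_i$ has $d_i$ entries. We observe $Ax=(A_1x_1,\dots,A_Lx_L)$ in one of two models. In the *entry model*, $A_i$ reveals a set $\Omega_i$ of entries. In the *gaussian model*, the $A_i$ are independent $m_i\times d_i$ standard gaussian matrices.

A *coupled regularizer* is a finite convex function $f$ of the tuple that is unchanged when any one component is negated. By convexity, setting components to zero never increases $f$. We say that $f$ *recovers* $x$ if $x$ is the only solution of

$$\min_y f(y)\quad\text{subject to}\quad Ay=Ax. \tag{2.1}$$

The basic example of Wimalawarne et al. (2020), for a three-mode tensor $\mathcal T$ and a matrix $M$, is

$$\gamma\|[T_{(1)};M]\|_{\rm tr}+\|T_{(2)}\|_{\rm tr}+\|T_{(3)}\|_{\rm tr}. \tag{2.2}$$

More generally, a *coupled trace norm* is any function of the form

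$$f(y)=\inf\ \sum_{l}\big\|\big[c_{l,p}\,z^{p}_{(R_l)}\big]_{p\in I_l}\big\|_{\rm tr}. \tag{2.3}$$

Here each $y_i$ is written as the sum of its own finite list of latent tensors $z^p$, and the infimum is over these decompositions. Term $l$ concatenates unfoldings of latent tensors that have all the modes in $R_l$, with arbitrary weights $c_{l,p}$. This family contains all the overlapped, latent, mixed, scaled, and square coupled norms of Wimalawarne et al. (2018, 2020).

In the entry model, we assume *shared subspaces*. Tensor $i$ has a set $E_i$ of at most $K$ modes. Mode $v$ has dimension $n_v$ and a subspace $U_v$ of dimension at most $r$, which is the column space of $x_{i,(v)}$ whenever $v\in E_i$. The projector $P_v$ onto $U_v$ satisfies $\max_j\|P_ve_j\|^2\le\mu r/n_v$ with $\mu\ge1$. For a set $B$ of modes, put

$$N_B=\prod_{v\in B}n_v,\qquad {\rm sq}(B)=\min_{R\subseteq B}\max\{N_R,N_{B\setminus R}\},\qquad \theta=(\mu r)^K. \tag{2.4}$$

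Thus ${\rm sq}(B)$ is the longer side of the most nearly square unfolding of the modes $B$. It is nondecreasing in $B$ and equals $n^{\lceil|B|/2\rceil}$ when all dimensions are $n$.

## 3 Limitations of Existing Results

**3.1 The Scaling Parameter Is Not Enough.** A low-rank $n\times n\times n$ tensor can be completed from about $n^2$ entries by the trace norm of one unfolding. At the natural scale of the data, equation 2.2 cannot improve on this for any $\gamma$, even when $M$ is fully observed.

To see why, suppose that $\|\mathcal T\|_\infty\le\alpha n^{-3/2}\|\mathcal T\|$ and $\|M\|_{\rm tr}\le\|\mathcal T\|/2$. The second condition holds for large $n$ if $M$ is a low-rank $n\times n$ matrix with entries comparable to those of $\mathcal T$. Observe $m<n^2/(4\alpha^2)$ entries of $\mathcal T$ and fill the rest with zeros. Each unfolding of the result has trace norm at most $\alpha\sqrt m\|\mathcal T\|/n<\|\mathcal T\|/2$. Its cost is therefore below $(\gamma+1)\|\mathcal T\|$, while the truth costs at least $(\gamma+2)\|\mathcal T\|$.

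**3.2 Lack of a General Theory.** Convex collective completion has been analyzed for matrices (Gunasekar, Yamada, Yin, & Chang, 2015; Alaya & Klopp, 2019). Side information that is supplied in advance is known to reduce sample sizes for matrices (Xu, Jin, & Zhou, 2013; Chen, 2015) and tensors (Yu & Xi, 2020). The closest such result is by Li and Ng (2026). They complete a three-mode tensor from nearly linearly many entries by a nonconvex method, given an estimate of one mode's subspace. Tabanelli, Mergny, Zdeborová, and Krzakala (2025) found that sequential learning outperforms a joint nonconvex loss in a spiked matrix-tensor model. These results do not say what the best joint convex program can achieve.

Among lower bounds, the closest in spirit are those of Oymak, Jalali, Fazel, Eldar, and Hassibi (2015) and Mu, Huang, Wright, and Goldfarb (2014). They show that combining norms for several structures of one signal does little better than the best single norm. We consider several separately measured signals and arbitrary convex regularizers.

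## 4 Proposed Methods

**4.1 The Relay Scheme.** Let $\mathsf W$ be a compact convex hypothesis class that contains $x$. Joint recovery determines tensor $i$ up to

$${\rm err}_i=\max\{\|y_i-x_i\|:\ y\in\mathsf W,\ Ay=Ax\}. \tag{4.1}$$

If $\mathsf W=\{f\le f(x)\}$, intersected with a ball around $x$ if necessary, then $f$ recovers $x$ exactly when all these errors vanish.

The *relay* never combines two data sets. It starts from $C_i^0=\mathbb R^{d_i}$ and takes $C_i^{k+1}$ to be the smallest Euclidean ball containing

$$\{y_i:\ y\in\mathsf W,\ A_iy_i=A_ix_i,\ y_j\in C_j^k\text{ for all }j\}. \tag{4.2}$$

Each tensor reads its own measurements and receives only a center and a radius from the others. The error of the relay is

$${\rm rel}_i=\limsup_{k\to\infty}\ \max_{z\in C_i^k}\|z-x_i\|.$$

We use the relay to compare sample sizes and make no claim about its running time.

**4.2 Graded Coupled Norms.** Given an order of the tensors, numbered $1,\dots,L$, split the modes of tensor $i$ into new and old modes:

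$$B_i=E_i\setminus\bigcup_{j<i}E_j,\qquad F_i=E_i\setminus B_i. \tag{4.3}$$

Let $R_i\subseteq B_i$ attain ${\rm sq}(B_i)$, and let $o(v)$ be the first tensor with mode $v$. For $\eta>0$, the *graded coupled norm* is

$$\|y\|_\eta=\sum_{i=1}^L\eta^{4i}\Big(\|y_{i,(R_i)}\|_{\rm tr}+\eta^{-3}\sum_{v\in F_i}\big\|[y_{o(v),(v)};\ \eta^2y_{i,(v)}]\big\|_{\rm tr}\Big). \tag{4.4}$$

It is a coupled trace norm, so equation 2.1 is a semidefinite program. The factor $\eta^{-3}$ plays the role of $\gamma$. The new ingredient is the factor $\eta^2$ inside the concatenation. To first order, it makes the coupled term charge only the part of $y_i$ that leaves the column space of the earlier tensor.

## 5 Theoretical Analysis

All proofs are in the appendixes.

**5.1 Arbitrary Convex Regularizers.** We start with the gaussian model. For $\delta\in[0,\infty)^L$ and $s\in(0,\infty)^L$, define

$$\mathsf W_\delta=\{h\in\mathsf W-x:\ \|h_j\|\le\delta_j\text{ for all }j\},\qquad
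\Psi_i(\delta)=4\min\Big\{\max_{h\in\mathsf W_\delta}\|h_i\|,\ \frac{w(\pi_i\mathsf W_\delta)}{s_i}\Big\}. \tag{5.1}$$

The map $\Psi$ is bounded and monotone. Hence there is a coordinatewise largest vector $\delta^*(s)$ satisfying $\delta\le\Psi(\delta)$.

**Theorem 1.** *Let $\mathsf W$ be any compact convex set containing $x$, and let $t>0$.*

*(a) If $m_i\ge(s_i+t)^2+1$ for all $i$, then with probability at least $1-Le^{-t^2/2}$,*

$${\rm err}_i\le{\rm rel}_i\le\delta_i^*(s)\quad\text{for all }i.$$

*(b) If $44L(\sqrt{m_i}+t)\le s_i$ for all $i$, then with probability at least $1-4L^2e^{-t^2/2}$,*

$${\rm err}_i\ge\delta_i^*(s)/9\quad\text{for all }i.$$

Take $s_i=44L(\sqrt{m_i}+t)$. Then the relay with $O(L^2(m_i+t^2))$ measurements has, on every tensor, at most nine times the error of joint recovery with $m_i$ measurements. In particular, it is exact whenever joint recovery is. Appendix B shows that the order $L^2$ cannot be improved.

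For $L=1$, bounds of this kind are classical (Gordon, 1988; Giannopoulos & Milman, 1997; Amelunxen, Lotz, McCoy, & Tropp, 2014). The point of theorem 1 is that widths of single components suffice for every $L$.

For a coupled regularizer, we can also say who helps whom. For $i\notin S\subset\{1,\dots,L\}$, let $(x_S,z,0)$ be the tuple that equals $x$ on $S$, equals $z$ at $i$, and vanishes elsewhere. Put

$$D_{i|S}=\{z:\ \|z\|\le\|x_i\|,\ f(x_S,z,0)\le f(x)\},\qquad \omega(i|S)=\frac{w(D_{i|S})}{\|x_i\|}. \tag{5.2}$$

The class $D_{i|S}$ contains $x_i$. It describes tensor $i$ when the tensors in $S$ are known and the others are deleted. By equation A.1, $O(1+\omega(i|S)^2/\varepsilon^2)$ measurements locate $x_i$ within this class to relative error $\varepsilon$.

We call $f$ *regular at $x$* if $\tau\mapsto f(\tau_1x_1,\dots,\tau_Lx_L)$ is differentiable at $(1,\dots,1)$ with positive partial derivatives $a_1,\dots,a_L$. We call these derivatives the *shares*. A regularizer that is strictly increasing in each scale is regular at almost every rescaling of $x$.

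**Theorem 2.** *Suppose that a coupled regularizer $f$ recovers $x$ with probability greater than $4Le^{-t^2/2}$. Then the tensors can be numbered so that*

$$\omega\big(i\,|\,\{1,\dots,i-1\}\big)\le(L+4)(\sqrt{m_i}+t)\quad\text{for all }i.$$

*If $f$ is regular at $x$, this holds for any order of decreasing shares, whatever the sample sizes are.*

The first tensor thus gains at most a factor $O(L^2)$ over its approximate recovery in isolation. In the regular case, the direction of transfer is fixed before any sample is drawn.

For example, let $x_1=ab^\top$ and $x_2=ac^\top$ with $a\in\mathbb R^n$ and $b,c\in\mathbb R^2$. Either matrix is determined by the other and two measurements. Yet if $f$ is regular and invariant under orthogonal changes of basis in each mode, then $\omega(i|\emptyset)\ge\sqrt{n-1}$. The matrix with the larger share needs order $n$ measurements, however well the other is measured.

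**5.2 Exact Completion with Coupled Trace Norms.** We now turn to the entry model with shared subspaces. The lower bound holds for every instance and every sampling pattern.

**Theorem 3.** *If some coupled trace norm recovers $x$ from $\Omega_1,\dots,\Omega_L$, then there is an order of the tensors in which*

$$|\Omega_i|>\frac{{\rm sq}(B_i)}{(L+1)^2\theta^2}\quad\text{for all }i.$$

*If the norm is regular at $x$, this holds for any order of decreasing shares.*

For the upper bound, let $N=\max\{2,d_1,\dots,d_L\}$. Let $\kappa$ be $\max_i\|x_i\|$ divided by the smallest nonzero singular value among the unfoldings $x_{i,(v)}$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix an order and $0<\zeta<1/2$. Suppose that the entries of each $x_i$ are observed independently with probability*

$$p_i\ge\min\Big\{1,\ \frac{C\theta^2\,{\rm sq}(B_i)\log^2(N/\zeta)}{d_i}\Big\}.$$

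*Then with probability at least $1-L\zeta$, the graded norm recovers $x$ for every $0<\eta\le(64K\kappa N^{3/2})^{-1}$.*

The two theorems match up to logarithms for fixed $L$ and $\theta$. Exact completion is possible when the tensors can be ordered so that each has enough entries for its new modes, and only then. The sample sizes do not depend on $\kappa$.

No search over weights is needed, since every small enough $\eta$ works. A suitable order can be found greedily, by repeatedly appending any tensor that has enough entries for its new modes. Because ${\rm sq}$ is monotone, this succeeds whenever a suitable order exists. Table 1 gives examples.

Table 1: Entries Needed for Exact Completion by Trace Norms.

| Tensors | Shared modes | Separately | Best coupled trace norm |
|---|---|---|---|
| Matrix, three-mode | 1 | $(n,n^2)$ | $(n,n)$ |
| Matrix, four-mode | 1 | $(n,n^2)$ | $(n,n^2)$ |
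| Two three-mode | 1 | $(n^2,n^2)$ | $(n^2,n)$ or $(n,n^2)$ |
| Two four-mode | 1 | $(n^2,n^2)$ | $(n^2,n^2)$ |
| Two four-mode | 2 | $(n^2,n^2)$ | $(n^2,n)$ or $(n,n^2)$ |
| Two matrices, four-mode | 1 each, distinct | $(n,n,n^2)$ | $(n,n,n)$ |

Note: All modes have dimension $n$. Logarithms and factors depending on $\theta$ are omitted.

**5.3 A Separation from Efficient Algorithms.** A nonconvex method can pass on one factor of a tensor that it cannot yet recover. We use this to separate such methods from norm regularization. The lower bound assumes the standard hardness conjecture for tensor PCA (Richard & Montanari, 2014; Hopkins et al., 2017), in the following asymmetric form.

**Conjecture.** *Let $G$ be a standard gaussian $n\times n\times n$ tensor, and let $u,b,c$ be independent uniform unit vectors. For every $\varepsilon>0$, no randomized polynomial-time test distinguishes $G$ from $G+n^{3/4-\varepsilon}u\otimes b\otimes c$ with error tending to zero along an infinite sequence of $n$.*

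Let $k=\lceil n^{2/3}\rceil$. For unit vectors $a\in\mathbb R^k$ and $b,c\in\mathbb R^n$, consider

$$x_1=ab^\top,\qquad x_2=a\otimes b\otimes c.$$

Call a sequence of norms on such pairs *tractable* if two conditions hold. Each norm is invariant under $O(k)\times O(n)\times O(n)$. The norms can be evaluated to relative error $2^{-j}$ in time polynomial in $j$ and the input length.

**Theorem 5.** *Fix $0<\varepsilon<1/6$. In the gaussian model, let*

$$n^{5/6}\log n\le m_1\le n^{1-\varepsilon},\qquad n\log n\le m_2\le n^{7/6-\varepsilon}.$$

*Each of the following holds with probability tending to one.*

*(a) A polynomial-time spectral method estimates both tensors with error $o(1)$.*

*(b) Assume the conjecture, and let $f$ be tractable. For all $\lambda_1,\lambda_2\in(0,\infty]$, every minimizer of*

$$\lambda_1\|A_1(y_1-x_1)\|^2+\lambda_2\|A_2(y_2-x_2)\|^2+f(y)$$

*has error at least $1-o(1)$ on one of the tensors. An infinite weight denotes an equality constraint.*

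An error of one is that of the zero estimate. Part (b) covers every tractable norm, whether or not it is built from unfoldings.

## 6 Conclusion

We have shown that convex coupling acts as a chain of transfers from earlier tensors to later ones. For coupled trace norms, this gives the exact recovery region and a scaling that attains it. Only theorem 5(b) depends on a conjecture.

Several questions remain. Our results for arbitrary regularizers use gaussian measurements, while those for entry sampling concern the family in equation 2.3. The dependence on rank in theorems 3 and 4 does not match. The graded norm also has very unequal weights, and we have not studied its behavior under noise or in experiments.

## Appendix A: Two Basic Lemmas

We use three standard facts. First, a $1$-Lipschitz function of a standard gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

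Second, let $\Theta$ be a compact subset of the unit sphere and $A$ a standard gaussian matrix with $m$ rows. With probability at least $1-e^{-t^2/2}$ (Gordon, 1988),

$$\min_{z\in\Theta}\|Az\|\ge\sqrt{m-1}-w(\Theta)-t. \tag{A.1}$$

Third, let $X_{u,y}$ and $Y_{u,y}$ be centered gaussian processes with $\mathbb EX_{u,y}X_{u',y'}\ge\mathbb EY_{u,y}Y_{u',y'}$, with equality when $u=u'$. Then for any thresholds $c_u$ (Gordon, 1985),

$$\Pr(\forall u\ \exists y:\ X_{u,y}\ge c_u)\ge\Pr(\forall u\ \exists y:\ Y_{u,y}\ge c_u). \tag{A.2}$$

This holds for finite index sets and extends by nets to continuous processes and thresholds on compact sets.

**Lemma 1.** *Let $D$ be a compact convex set of $L$-tuples on which $\|y_i\|\le\delta_i$. Suppose that*

$$\rho_i:=w(\pi_iD)/L-\delta_i(\sqrt{m_i}+3t)\ge0\quad\text{for all }i.$$

*In the gaussian model, with probability at least $1-3Le^{-t^2/2}$, the image $AD$ contains every tuple $v$ with $\|v_i\|\le\rho_i$ for all $i$.*

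**Proof.** We use the blockwise pair of processes of Dhifallah and Lu (2021) and Akhtiamov, Bosch, Ghane, Varma, and Hassibi (2024). Let $g_i$, $g_i'$, and $\xi_i$ be independent standard gaussians of dimensions $d_i$, $m_i$, and $1$. For unit $u$ and $y\in D$, set

$$X_{u,y}=\sum_i\big(\langle u_i,A_iy_i\rangle+\xi_i\|u_i\|\|y_i\|\big),\qquad
Y_{u,y}=\sum_i\big(\|u_i\|\langle g_i,y_i\rangle+\|y_i\|\langle g_i',u_i\rangle\big).$$

The difference of their covariances is

$$\sum_i\big(\|u_i\|\|u_i'\|-\langle u_i,u_i'\rangle\big)\big(\|y_i\|\|y_i'\|-\langle y_i,y_i'\rangle\big),$$

so equation A.2 applies.

Choose $y^{(j)}\in D$, as a measurable function of $g_j$ alone, to maximize $\langle g_j,y_j\rangle$. Let $\bar y=L^{-1}\sum_jy^{(j)}\in D$. Then

$$\langle g_i,\bar y_i\rangle=\frac1L\Big(\max_{y\in D}\langle g_i,y_i\rangle+\sum_{j\ne i}\langle g_i,y_i^{(j)}\rangle\Big).$$

Given the other $g_j$, this is a $\delta_i$-Lipschitz function of $g_i$ with mean $w(\pi_iD)/L$. With probability at least $1-2Le^{-t^2/2}$, for all $i$ it is at least $w(\pi_iD)/L-\delta_it$ and $\|g_i'\|\le\sqrt{m_i}+t$. On this event,

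$$Y_{u,\bar y}\ge\sum_i\|u_i\|(\rho_i+\delta_it)\quad\text{for all }u.$$

Apply equation A.2 and discard the event that some $\xi_i>t$. With the stated probability, $\max_{y\in D}\langle u,Ay\rangle\ge\sum_i\rho_i\|u_i\|$ for all $u$. This inequality between support functions is the claimed inclusion. $\square$

The next lemma is deterministic and holds for any linear maps $A_i$. Call $i$ *forgeable after $S$* if some $z\in D_{i|S}$ satisfies $A_iz=(L+1)A_ix_i$.

**Lemma 2.** *Suppose that a coupled regularizer $f$ recovers $x$. For every proper subset $S$, some $i\notin S$ is not forgeable after $S$. If $f$ is regular at $x$, this holds for each $i\notin S$ with the largest share outside $S$.*

**Proof.** Suppose that every $i\notin S$ has a forgery $z_i$. Let $y$ equal $x$ on $S$ and $z_i/(L+1)$ outside $S$. Then $Ay=Ax$, and $y\ne x$ because $\|z_i\|\le\|x_i\|$. Also, $y$ is a convex combination of the tuples $(x_S,z_i,0)$ and $(x_S,0,0)$. Hence $f(y)\le f(x)$, a contradiction.

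In the regular case, suppose that $i$ has the largest share outside $S$ and has a forgery $z$. Let $h$ equal $z-(L+1)x_i$ at $i$ and zero elsewhere, so that $Ah=0$. With $S'$ the indices outside $S\cup\{i\}$,

$$h=\big[(x_S,z,0)-x\big]+(0,-Lx_i,x_{S'}).$$

The directional derivative of $f$ at $x$ is sublinear and is at most zero along the bracket. Thus $f'(x;h)\le-La_i+\sum_{j\in S'}a_j<0$, so $x$ is not a minimizer. $\square$

## Appendix B: Bounds for Arbitrary Convex Regularizers

**Proof of Theorem 1.** (a) By induction, every $y\in\mathsf W$ with $Ay=Ax$ has $y_i\in C_i^k$ for all $i$ and $k$. Hence ${\rm err}_i\le{\rm rel}_i$.

For $\epsilon>0$, let $\delta^\epsilon$ be the greatest fixed point of the bounded monotone map $\Psi+\epsilon\mathbf 1$. As $\epsilon\downarrow0$, these vectors decrease to some $\delta^0$, and the compact sets $\mathsf W_{\delta^\epsilon}$ decrease to $\mathsf W_{\delta^0}$. Therefore $\delta^0=\Psi(\delta^0)$ and $\delta^0\le\delta^*(s)$. The events $\{{\rm rel}\le\delta^\epsilon\}$ are nested, so it suffices to bound the probability of each.

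Fix $\delta=\delta^\epsilon$, so that $\Psi_i(\delta)<\delta_i$. We claim that for each $i$, with probability at least $1-e^{-t^2/2}$,

$$h\in\mathsf W_\delta,\ A_ih_i=0\quad\Longrightarrow\quad\|h_i\|<\delta_i/4. \tag{B.1}$$

This is immediate if $\max_{\mathsf W_\delta}\|h_i\|<\delta_i/4$. Otherwise $w(\pi_i\mathsf W_\delta)<s_i\delta_i/4$, so the unit vectors in $(4/\delta_i)\pi_i\mathsf W_\delta$ form a set of width less than $s_i$. By equation A.1, this set misses $\ker A_i$ with the stated probability. The claim follows because $\mathsf W_\delta$ is convex and contains $0$.

Assume equation B.1 for all $i$. Suppose that for some $\lambda\ge1$,

$$\Big(\mathsf W\cap\prod_jC_j^k\Big)-x\subseteq\mathsf W_{\lambda\delta}.$$

This holds at $k=0$ for large $\lambda$. Since $\mathsf W_{\lambda\delta}\subseteq\lambda\mathsf W_\delta$, the set in equation 4.2 lies within $\lambda\delta_i/4$ of $x_i$. The ball $C_i^{k+1}$ has at most this radius and contains $x_i$, so it lies within $\lambda\delta_i/2$ of $x_i$. The inclusion therefore holds at $k+1$ with $\max\{\lambda/2,1\}$ in place of $\lambda$. Iterating gives ${\rm rel}_i\le\delta_i$.

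(b) Let $\delta=\delta^*(s)$. For each $i$, we have $w(\pi_i\mathsf W_\delta)\ge s_i\delta_i/4$, and we can fix $h^{(i)}\in\mathsf W_\delta$ with $\|h_i^{(i)}\|\ge\delta_i/4$. Lemma 1 applies to $\mathsf W_\delta$ with $\rho_j\ge8\delta_j(\sqrt{m_j}+t)$. Except with probability $L^2e^{-t^2/2}$, we also have

$$\|A_jh_j^{(i)}\|\le\delta_j(\sqrt{m_j}+t)\quad\text{for all }i,j.$$

On both events, for each $i$ there is $q\in\mathsf W_\delta$ with $Aq=-8Ah^{(i)}$. Then $h=(8h^{(i)}+q)/9$ lies in $\mathsf W-x$ and satisfies $Ah=0$ and $\|h_i\|\ge(2\delta_i-\delta_i)/9$. $\square$

**Optimality of $L^2$.** Fix $L\ge2$, let all $x_i$ be unit vectors in $\mathbb R^d$, and let $d\to\infty$. Let $\mathsf W$ be the convex hull of the tuples $(\pm x_1,\dots,\pm x_L)$ and all tuples with one component in the unit ball and the others zero. Let $\Pi_i$ project onto the row space of $A_i$. Then $\|\Pi_ix_i\|^2$ concentrates at $m_i/d$.

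With $m_i=\lceil2d/L^2\rceil$, the vectors $z_i=\Pi_ix_i/(L\|\Pi_ix_i\|^2)$ satisfy $\langle z_i,x_i\rangle=1/L$ and, with high probability, $\|z_i\|<1$. The functional $\langle z,\cdot\rangle$ is then maximized over $\mathsf W$ only at $x$, and it is constant on $\{Ay=Ax\}$. So joint recovery is exact.

With $m_i=\lfloor d/3\rfloor$, the ball $C_i^1$ has center $\Pi_ix_i$ and radius $(1-\|\Pi_ix_i\|^2)^{1/2}$. With high probability, all these balls contain $0$. The sets in equation 4.2 then never change, and the relay fails.

**Proof of Theorem 2.** Fix $S$, and suppose that $\omega(i|S)>(L+4)(\sqrt{m_i}+t)$. Apply lemma 1 with a single component to $D_{i|S}$. Except with probability $3e^{-t^2/2}$, its image contains the centered ball of radius $(L+1)(\sqrt{m_i}+t)\|x_i\|$. Except with probability $e^{-t^2/2}$, this ball contains $(L+1)A_ix_i$. So $i$ is forgeable after $S$ with probability at least $1-4e^{-t^2/2}$.

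By lemma 2 and a union bound, the supposition must fail for some $i\notin S$. In the regular case, it fails for each $i\notin S$ of largest share. Starting from $S=\emptyset$ and appending such an index at each step gives the order. $\square$

## Appendix C: Bounds for Coupled Trace Norms

**Proof of Theorem 3.** Fix $i\notin S$, and let $B=E_i\setminus\bigcup_{j\in S}E_j$. Suppose that

$$|\Omega_i|\le\frac{{\rm sq}(B)}{(L+1)^2\theta^2}. \tag{C.1}$$

By lemma 2, it is enough to show that $i$ is forgeable after $S$.

Let $\Omega_B$ be the projection of $\Omega_i$ onto the modes $B$, and let $\Pi$ be the coordinate projector onto $\Omega_B$. Define $\Phi=(L+1)\Pi\bigotimes_{v\in B}P_v$, acting on the modes $B$. Then $z=\Phi x_i$ agrees with $(L+1)x_i$ on $\Omega_i$.

We claim that for every set $R$ of modes, $\Phi$ is a convex combination of maps $\Gamma\otimes\Gamma'$, where $\Gamma$ and $\Gamma'$ are contractions on the modes $B\cap R$ and $B\setminus R$.

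Write $\bigotimes_{v\in B}P_v=\sum_\beta u_\beta u_\beta^\top$ with at most $r^K\le\theta$ orthonormal product vectors. By incoherence,

$$\sum_\beta\|\Pi u_\beta\|^2\le|\Omega_i|\theta/N_B.$$

As an $N_{B\cap R}\times N_{B\setminus R}$ matrix, $\Pi u_\beta$ has rank at most $N_B/{\rm sq}(B)$. Expand it by its singular value decomposition. For unit vectors $p$ and $q$, the map $(p\otimes q)u_\beta^\top$ is a tensor product of two contractions, because $u_\beta$ is a product vector. The resulting coefficients of $\Phi$ are nonnegative and sum to at most

$$(L+1)\sqrt{\frac{N_B}{{\rm sq}(B)}}\sum_\beta\|\Pi u_\beta\|\le(L+1)\theta\sqrt{\frac{|\Omega_i|}{{\rm sq}(B)}}\le1.$$

Giving the remaining weight to the zero map proves the claim. In particular, $\|z\|\le\|x_i\|$.

Now take any latent decomposition of $x$. Keep the latent tensors belonging to $S$, apply $\Phi$ to those of $x_i$, and set the rest to zero. This decomposes $(x_S,z,0)$. We check that no term of equation 2.3 increases. By the claim with $R=R_l$ and convexity, we may replace $\Phi$ by $\Gamma\otimes\Gamma'$ in term $l$.

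If $R_l\cap B=\emptyset$, the concatenated matrix is multiplied on the right by a block-diagonal contraction. If $R_l\cap B\ne\emptyset$, no tensor of $S$ occurs in the term, since these tensors have no mode in $B$. The matrix is then multiplied on the left by $\Gamma\otimes I$ and on the right by a block-diagonal contraction. Neither operation increases the trace norm. Hence $f(x_S,z,0)\le f(x)$, and $z\in D_{i|S}$. $\square$

For theorem 4, we need one estimate for each kind of term in equation 4.4. The first is a quantitative form of matrix completion with side information (Xu et al., 2013; Chen, 2015). We prove it by the golfing scheme of Gross (2011).

**Lemma 3.** *Under the hypotheses of theorem 4, for each $i$ the following holds with probability at least $1-\zeta$. Every tensor $h$ that vanishes on $\Omega_i$ satisfies*

$$\|(x_i+h)_{(R_i)}\|_{\rm tr}-\|x_{i,(R_i)}\|_{\rm tr}\ge\frac{\|h\|}{8\sqrt N}-3N^{3/2}\sum_{v\in F_i}\|(I-P_v)h_{(v)}\|.$$

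**Proof.** Drop the index $i$, write $\sigma={\rm sq}(B)$, and let $X$ and $H$ be the unfoldings of $x_i$ and $h$ with row modes $R$. We may assume $p<1$.

*Subspaces.* On the rows, let $P=\bigotimes_{v\in R}P_v$. On the columns, let $Q$ apply $P_v$ to the modes in $F$ only, and let $P'$ apply $P_v$ to all column modes. Define the orthogonal projector

$$\mathcal P(Z)=PZQ+(I-P)ZP',$$

with range $\mathbb T$. For an entry $\omega=(a,b)$, incoherence gives

$$\|\mathcal Pe_\omega\|^2\le\frac{\theta}{N_RN_F}+\frac{\theta}{N_FN_{B\setminus R}}\le\nu:=\frac{2\theta\sigma}{d},\qquad \|Qe_b\|^2\le\frac\theta{N_F}\le\frac{\theta\sigma^2}{d}.$$

Let $Z_0$ be $X$ with its nonzero singular values replaced by one. Then $Z_0=PZ_0P'\in\mathbb T$, so $\|Z_0\|_\infty\le\sqrt{\theta/d}$. Also $\|Z_0\|\le\sqrt N$.

*Concentration.* Write $\Omega$ as the union of $J=\lceil\log_2(8N)\rceil$ independent Bernoulli samples of rate $q\ge p/J$. Let $\mathcal R_k$ be $q^{-1}$ times the coordinate projector of sample $k$. For fixed $Z\in\mathbb T$, with probability at least $1-\zeta/J$,

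$$\begin{aligned}
\|\mathcal P\mathcal R_k\mathcal P-\mathcal P\|_{\rm op}&\le\tfrac12,\\
\|\mathcal P(\mathcal R_k-I)Z\|_\infty&\le\tfrac12\|Z\|_\infty,\\
\|((\mathcal R_k-I)Z)Q\|_{\rm op}&\le\tfrac14\sqrt{d/\theta}\,\|Z\|_\infty.
\end{aligned}\tag{C.2}$$

These follow from the matrix Bernstein inequality (Tropp, 2012, theorem 1.6). For independent centered $k_1\times k_2$ matrices $S_\omega$ with $\|S_\omega\|_{\rm op}\le b_0$, and with both $\sum\mathbb ES_\omega S_\omega^\top$ and $\sum\mathbb ES_\omega^\top S_\omega$ of operator norm at most $v_0$, it states

$$\Pr\Big(\big\|\textstyle\sum S_\omega\big\|_{\rm op}\ge u\Big)\le(k_1+k_2)\exp\Big(-\dfrac{u^2/2}{v_0+b_0u/3}\Big).$$

Normalize $\|Z\|_\infty=1$. For the first line, and for each entry in the second, we can take $b_0=v_0=\nu/q$. In the third line, the summands are $(\chi_\omega/q-1)Z_\omega e_a(Qe_b)^\top$, where $\chi_\omega$ is the sampling indicator. We can take $b_0=\sigma\sqrt{\theta/d}/q$ and $v_0=\theta\sigma/q$, because ${\rm tr}\,Q\le\theta\sigma$ and $N_R\le\sigma$. In all cases the exponent has magnitude at least an absolute constant times $qd/(\theta^2\sigma)$. For large $C$, a union bound gives equation C.2, and also $q\ge2/N$.

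*Certificate.* Set $Z_k=\mathcal P(I-\mathcal R_k)Z_{k-1}$ and $Y=\sum_{k=1}^J\mathcal R_kZ_{k-1}$. Then $Y$ is supported on $\Omega$ and $\mathcal PY=Z_0-Z_J$. Since $Z_{k-1}$ is independent of $\mathcal R_k$, equation C.2 holds at every step with probability at least $1-\zeta$. Both $\|Z_k\|$ and $\|Z_k\|_\infty$ then at least halve at each step. Using $(I-P)Z_k(Q-P')=0$, we obtain

$$\|\mathcal PY-Z_0\|\le\frac1{8\sqrt N},\qquad\|(I-P)Y(Q-P')\|_{\rm op}\le\frac12,\qquad\|Y\|\le N^{3/2}.$$

*Conclusion.* Decompose $H$ orthogonally into

$$H_1=\mathcal PH,\qquad H_2=(I-P)H(Q-P'),\qquad H_3=H(I-Q).$$

The row and column spaces of $H_2$ are orthogonal to those of $Z_0$. Pairing $X+H_1+H_2$ with $Z_0$ plus the polar factor of $H_2$ gives

$$\|X+H\|_{\rm tr}-\|X\|_{\rm tr}\ge\langle Z_0,H_1\rangle+\|H_2\|_{\rm tr}-\sqrt N\|H_3\|.$$

Since $\langle Y,H\rangle=0$, the right side is at least

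$$\tfrac12\|H_2\|-\frac{\|H\|}{8\sqrt N}-2N^{3/2}\|H_3\|. \tag{C.3}$$

By the first line of equation C.2, the restriction of $H_1$ to $\Omega$ has norm at least $\sqrt{q/2}\,\|H_1\|\ge\|H_1\|/\sqrt N$. It equals the restriction of $-H_2-H_3$. Hence $\|H\|\le2\sqrt N(\|H_2\|+\|H_3\|)$. Substitute this lower bound for $\|H_2\|$ into equation C.3, and use $\|H_3\|\le\sum_{v\in F}\|(I-P_v)h_{(v)}\|$. $\square$

**Lemma 4.** *Let $P$ project onto the column space of a nonzero matrix $M$. Suppose that $PT=T$ and that $\|T\|$ is at most $\kappa$ times the smallest nonzero singular value of $M$. For all $H,H'$ and $\tau>0$,*

$$\|[M+H';\tau(T+H)]\|_{\rm tr}-\|[M;\tau T]\|_{\rm tr}\ge\tau\|(I-P)H\|-2\tau^2\kappa\|H\|-\|H'\|_{\rm tr}.$$

**Proof.** By the triangle inequality, we may take $H'=0$. Let $[M;\tau T]=U\Sigma V^\top$ be a compact singular value decomposition. Then $UU^\top=P$, and the diagonal entries of $\Sigma$ are at least the smallest nonzero singular value of $M$. The block $V_2$ of $V$ belonging to $T$ satisfies $V_2^\top=\tau\Sigma^{-1}U^\top T$, so $\|V_2\|\le\tau\kappa$.

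Put $\Delta=[0;\tau H]$, so that $\|\Delta V\|\le\tau^2\kappa\|H\|$. The subgradient inequality for the trace norm bounds the increment below by

$$\langle UV^\top,\Delta\rangle+\|(I-P)\Delta(I-VV^\top)\|_{\rm tr}\ge-\tau^2\kappa\|H\|+\tau\|(I-P)H\|-\|\Delta V\|.\qquad\square$$

**Proof of Theorem 4.** We combine the estimates as in exact regularization of convex programs (Friedlander & Tseng, 2007). Assume the conclusion of lemma 3 for all $i$, and let $Ah=0$. Apply lemma 4 with $\tau=\eta^2$. When $x$ is replaced by $x+h$, the $i$th parenthesis in equation 4.4 increases by at least

$$\Big(\frac1{8\sqrt N}-2K\kappa\eta\Big)\|h_i\|+(\eta^{-1}-3N^{3/2})\sum_{v\in F_i}\|(I-P_v)h_{i,(v)}\|-\eta^{-3}\sqrt N\sum_{v\in F_i}\|h_{o(v)}\|.$$

The middle term is nonnegative. Multiply by $\eta^{4i}$ and sum over $i$. The last terms charge $\|h_j\|$ a coefficient of at most $K\sqrt N\sum_{i>j}\eta^{4i-3}\le2K\sqrt N\eta^{4j+1}$. Therefore

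$$\|x+h\|_\eta-\|x\|_\eta\ge\sum_j\eta^{4j}\Big(\frac1{8\sqrt N}-2K\kappa\eta-2K\sqrt N\eta\Big)\|h_j\|\ge\frac1{16\sqrt N}\sum_j\eta^{4j}\|h_j\|.$$

This is positive unless $h=0$. $\square$

## Appendix D: Proof of the Separation

**Proof of Theorem 5(a).** The first step estimates the short side of a wide matrix, as in Zheng and Tomioka (2015). All limits and $O(\cdot)$ bounds are in probability.

For a unit vector $z$ and $m\to\infty$ measurements, conditioning on $Az$ shows that $m^{-1}A^\top Az$ has the law of $\alpha z+\beta G$. Here $G$ is standard gaussian, $\alpha\to1$, and $\beta\sqrt m\to1$. Form these back-projections $\tilde M$ and $\tilde M'$ from two halves of the measurements of $x_1$, and $\tilde{\mathcal T}$ from those of $x_2$.

A $k\times n$ standard gaussian matrix with $k\le n$ has $\|GG^\top-nI\|_{\rm op}=O(\sqrt{kn})$ (Vershynin, 2018, theorem 4.6.1). Hence

$$\|\tilde M\tilde M^\top-\beta^2nI-\alpha^2aa^\top\|_{\rm op}=O\big(\sqrt{k/m_1}+\sqrt{kn}/m_1\big)=o(1).$$

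So the top left singular vector $\hat a$ of $\tilde M$ satisfies $|\langle\hat a,a\rangle|\to1$.

Contract the first mode of $\tilde{\mathcal T}$ with the independent vector $\hat a$. The result is $\langle\hat a,a\rangle bc^\top$ plus a matrix of operator norm $o(1)+O(\sqrt{n/m_2})=o(1)$. Let $\hat s\hat b\hat c^\top$ be its best rank-one approximation, with $\hat b$ and $\hat c$ unit vectors. Then $\hat s\,\hat a\otimes\hat b\otimes\hat c$ is within $o(1)$ of $x_2$, and $\hat a\hat b^\top$ is within $o(1)$ of $\pm x_1$. Since $\tilde M'$ is independent of these estimates, $\langle\tilde M',\hat a\hat b^\top\rangle\hat a\hat b^\top$ is within $o(1)$ of $x_1$. $\square$

**Proof of Theorem 5(b).** Negating the third mode changes the sign of the second component only, so $f$ is a coupled regularizer. Let $f_1=f(\cdot,0)$, $f_2=f(0,\cdot)$, and

$$D_i=\{z:\ \|z\|\le1,\ f_i(z)\le f_i(x_i)\}.$$

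By invariance, $D_i$ does not depend on $a,b,c$ and contains every unit rank-one tensor. We first show that

$$\Lambda:=\min_i\ w(D_i)/\sqrt{m_i}\longrightarrow\infty. \tag{D.1}$$

For $i=1$, this follows from $w(D_1)\ge\sqrt{n-1}$. For $i=2$, we turn a small width into a test, in the spirit of Barak and Moitra (2016). Suppose that $w(D_2)=O(n^{7/12-\varepsilon/2})$ along a subsequence.

The body $D_2$ lies between the centered balls of radii $(kn^2)^{-1/2}$ and $1$, and it has a polynomial-time weak membership oracle. Linear functions can therefore be maximized over it to additive error $1$ in polynomial time (Grötschel, Lovász, & Schrijver, 1988, chap. 4). Given a tensor PCA input with signal strength $n^{3/4-\varepsilon/4}$, let $Z$ be its first $k$ slices, and compute $\max_{z\in D_2}\langle Z,z\rangle$.

Without a signal, this value is at most $w(D_2)+\log n$ with probability tending to one. With a signal, the first $k$ coordinates of $u$ have norm at least $n^{-1/6}/2$ with probability tending to one. Testing against the normalized restricted signal then gives a value of at least $\frac12n^{7/12-\varepsilon/4}-\log n$. The threshold $n^{7/12-\varepsilon/3}$ separates the two cases, which contradicts the conjecture. This proves equation D.1.

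Apply lemma 1 to each $D_i$ separately, with $t=\sqrt{m_i}$. With probability tending to one, $A_iD_i$ contains the centered ball of radius $(\Lambda-4)\sqrt{m_i}$, and $\|A_ix_i\|\le2\sqrt{m_i}$.

Let $\hat x$ be any minimizer. Replacing $\hat x_i$ by zero does not increase $f$, so $\|A_i(\hat x_i-x_i)\|\le\|A_ix_i\|$. This is also true when $\lambda_i=\infty$. Thus $\|A_i\hat x_i\|\le4\sqrt{m_i}$, and some $y_i\in\frac4{\Lambda-4}D_i$ has $A_iy_i=A_i\hat x_i$. Let $j$ maximize $f_j(x_j)$. Optimality of $\hat x$ gives

$$f(\hat x)\le f(y)\le\frac8{\Lambda-4}f_j(x_j).$$

The projector $aa^\top$ is the average of the orthogonal maps $I$ and $2aa^\top-I$, and likewise for $b$ and $c$. Invariance and convexity therefore give

$$f(\hat x)\ge f_j(\hat x_j)\ge|\langle\hat x_j,x_j\rangle|\,f_j(x_j).$$

Hence $|\langle\hat x_j,x_j\rangle|\le8/(\Lambda-4)\to0$, and $\|\hat x_j-x_j\|\ge1-o(1)$. $\square$
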